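\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,array}
\usepackage[margin=1in]{geometry}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\MU}{\mathrm{MU}(1)}
\newcommand{\FS}{F_{\mathrm{Shearer}}}
\newcommand{\tFS}{\tilde F_{\mathrm{Shearer}}}
\newcommand{\FMT}{F_{\mathrm{MT}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Unsatisfiable formulas beyond trees, and the second-order threshold for bounded literal occurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f'(k)$ be the largest $L$ such that every $k$-CNF formula with at most $L$ occurrences of each literal is satisfiable. Harris used this function to separate his convergence criterion for the Moser-Tardos algorithm from Shearer's criterion. The two resulting lower bounds differ by a factor $1+\Theta(1/k)$. The best upper bound, from the binary trees of Gebauer, Szab\'o \& Tardos, has relative error $O(k^{-1/2})$, and so does not show how much room remains.

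We construct, for all large $k$, unsatisfiable formulas whose literal occurrence is optimal up to a factor $1+O(k^{-2})$. With a matching lower bound, this gives $f'(k)=\frac{2^k}{ek}\bigl(1+\frac{3}{2k}+O(k^{-2})\bigr)$. The formulas are not trees, and they cannot be: every minimal unsatisfiable $k$-CNF formula with one more clause than variables needs $\Omega(2^k/k^2)$ additional occurrences of some literal.

We also show that Harris's upper bound on the reach of Shearer's criterion, for fair coins and the canonical lopsidependency graph, is correct to within one occurrence. As $k\to\infty$, his criterion covers one third of the distance from that threshold to $f'(k)$.
\end{abstract}

\section{Introduction}

The Lov\'asz Local Lemma \cite{el} and its lopsided form (the LLLL) \cite{es} give conditions under which a finite family of bad-events can all be avoided. The conditions are stated in terms of the probabilities of the events and a graph $G$ which records their interactions. Shearer \cite{shearer} found the optimal condition of this kind. When all events have probability $p\in(0,1)$, it asks that
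\begin{equation}\label{eq:Q}
Q(S):=\sum_{\substack{T\subseteq S\\ T\text{ stable in }G}}(-p)^{|T|}>0\qquad\text{for every set $S$ of events.}
\end{equation}

If the bad-events are conjunctions of conditions on independent variables, more can be said. Harris \cite{harris1} gave a criterion for termination of the Moser-Tardos algorithm \cite{mt} which uses this additional structure, and he showed in \cite{harris2} that it can hold where (\ref{eq:Q}) fails. We ask how far the improvement can go on the family of instances used for that separation.

\subsection{Satisfiability with bounded literal occurrence}

In a $k$-CNF formula, each clause has exactly $k$ literals, on distinct variables. We call a formula \emph{$L$-bounded} if each literal lies in at most $L$ clauses. Following \cite{harris2}, let $f'(k)$ be the largest $L$ for which all $L$-bounded $k$-CNF formulas are satisfiable. For $k\ge3$, deciding satisfiability is NP-hard as soon as $L=f'(k)+1$ \cite[Lemma 4]{zps}.

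To apply the LLLL, assign the variables by fair coins, so that each clause is false with probability $p=2^{-k}$. The \emph{canonical lopsidependency graph} joins two clauses when they contain opposite literals. Let $\FS(k)$ be the largest $L$ such that (\ref{eq:Q}) holds for this graph for every $L$-bounded $k$-CNF formula. The results of \cite{harris2} are
\begin{align}
\FS(k)\le \tFS(k)&:=\Big\lfloor \max_t\Big(1-\frac{\ln(2-t)}{\ln(1-2^{-k}t^{1-k})}\Big)\Big\rfloor=\frac{2^k}{ek}\bigl(1+O(k^{-2})\bigr),\label{eq:sh}\\
f'(k)\ge \FMT(k)&:=\Big\lfloor\frac{(2^k-1)(1-1/k)^{k-1}}{k}\Big\rfloor=\frac{2^k}{ek}\Big(1+\frac1{2k}+O(k^{-2})\Big).\label{eq:mt}
\end{align}
Here $t$ ranges over $(2^{-k/(k-1)},2)$, where both logarithms are defined.

In the other direction, Gebauer \cite{gebauer} obtained unsatisfiable formulas from binary trees. Sibling nodes carry opposite literals, and each leaf gives the clause formed by the last $k$ literals on its path. The trees of Gebauer, Szab\'o \& Tardos \cite{gst} yield
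$$
f'(k)\le \frac{2^k}{ek}\bigl(1+O(k^{-1/2})\bigr).
$$
To our knowledge these are the best published bounds on $f'(k)$. The uncertainty in the last one is much larger than the gap between (\ref{eq:sh}) and (\ref{eq:mt}).

\subsection{Our results}

Define
$$
F_*(k)=2^k\,\frac{(k-2)^{k-2}}{(k-1)^{k-1}}=\frac{2^k}{ek}\Big(1+\frac{3}{2k}+O(k^{-2})\Big).
$$
Our main result is the following construction.

\begin{theorem}\label{thm:upper}
For all sufficiently large $k$, we have $f'(k)\le (1+5/k^2)F_*(k)$.
\end{theorem}

It is optimal up to the constant in the $k^{-2}$ term.

\begin{theorem}\label{thm:lower}
For all $k\ge4$, we have $f'(k)\ge\lfloor F_*(k)-\frac1{k-2}\rfloor$.
\end{theorem}

So the bound $\FMT(k)$ can be raised by $(1+o(1))2^k/(ek^2)$, and by no more. Unlike (\ref{eq:mt}), Theorem~\ref{thm:lower} is only an existence statement; we make no claim about the running time of Moser-Tardos in this range.

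One might expect Theorem~\ref{thm:upper} to follow from a more careful choice of trees. It does not. The tree formulas can be taken to lie in $\MU$, the class of minimal unsatisfiable formulas with one more clause than variables \cite[Section 2.1]{gst}, and this whole class falls short.

\begin{theorem}\label{thm:trees}
For $k\ge4$, every $k$-CNF formula in $\MU$ has a literal whose number of occurrences exceeds
$$
F_*(k)+\frac{F_*(k)-2}{k-3}=\frac{2^k}{ek}\Big(1+\frac5{2k}+O(k^{-2})\Big).
$$
\end{theorem}

For the threshold $f(k)$ defined by occurrences of \emph{variables}, it is asked in \cite{gst} whether $\MU$ always contains an extremal formula. Theorems~\ref{thm:upper} and~\ref{thm:trees} show that the corresponding statement for literals is false for all large $k$, by an exponential margin. They do not decide the question for variables. Since $f(k)\le2f'(k)+1$, Theorem~\ref{thm:upper} does also sharpen the upper bound of \cite{gst} on $f(k)$.

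Finally, the example behind (\ref{eq:sh}) cannot be improved by more than one occurrence.

\begin{theorem}\label{thm:shearer}
For all $k\ge4$, we have $\FS(k)\ge\tFS(k)-1$.
\end{theorem}

\subsection{The idea of the construction}

In a tree formula, the literal at a leaf is used only once, although $L$ occurrences are allowed. This waste is responsible for Theorem~\ref{thm:trees}. We avoid it by ending clauses inside copies of the formula
\begin{equation}\label{eq:triangle}
(\neg x\vee y)\wedge(\neg y\vee z)\wedge(\neg z\vee x)\wedge(x\vee y\vee z)\wedge(\neg x\vee\neg y\vee\neg z).
\end{equation}
Every assignment falsifies exactly one of these five clauses. They therefore partition the cube as the leaves of a decision tree would, although no decision tree gives this partition. The two long clauses will act as leaves, and the construction continues below the three short ones. Each of the six literals lies in exactly one short clause, so all six can be used to capacity.

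The formula (\ref{eq:triangle}) is well known. It appears in Kleine B\"uning's classification of minimal unsatisfiable formulas with two more clauses than variables \cite{kb}, and as a gadget for 3-SAT with two occurrences per literal \cite{bks}. Describing a partly built formula by the widths of its short clauses is due to Hoory \& Szeider \cite{hs}, and is also the method of \cite{gst}. Exponential weights are the usual tool for the related tenure and liar games; see \cite{spencer,doerr} and the discussion in \cite{gst}. The new ingredients are the use of (\ref{eq:triangle}) throughout the recursion, and a rule for distributing clauses which loses almost nothing.

\section{The limit of tree formulas}

We quote the following structure theorem. Formulas in $\MU$ may have clauses of any width.

\begin{theorem}[\cite{ddk}; see also \cite{hs}]\label{thm:ddk}
Suppose $\Phi\in\MU$ does not consist of the empty clause. Then there are a variable $x$ and a partition of the clauses $\Phi=\Phi_1\sqcup\Phi_2$ such that deleting the literal $x$ from the clauses of $\Phi_1$, and $\neg x$ from those of $\Phi_2$, gives formulas $\Phi_1',\Phi_2'\in\MU$.
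\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Let $\lambda=\frac{k-1}{2(k-2)}<1$. The bound in the theorem equals $(2\lambda-1)(\lambda^{1-k}-1)/(1-\lambda)$. Suppose $L$ is at most this value, that is,
\begin{equation}\label{eq:treeL}
L\lambda^k(1-\lambda)\le(2\lambda-1)(\lambda-\lambda^k).
\end{equation}
Put $V(\Phi)=\sum_{C\in\Phi}(\lambda^{|C|}-\lambda^k)$. We claim that $V(\Phi)\ge2(\lambda-\lambda^k)$ for every $L$-bounded $\Phi\in\MU$ with widths between $1$ and $k$. This suffices, as a $k$-CNF formula has $V(\Phi)=0$.

We use induction on the number of clauses, and show that each part in Theorem~\ref{thm:ddk} has $V(\Phi_i)\ge\lambda-\lambda^k$. If $\Phi_i'$ consists of the empty clause, then $\Phi_i$ is a single unit clause and equality holds. Otherwise, note that
$$
\lambda^{j}-\lambda^k=\lambda(\lambda^{j-1}-\lambda^k)-\lambda^k(1-\lambda).
$$
At most $L$ clauses are shortened in forming $\Phi_i'$, and the others contribute non-negative terms. By induction and (\ref{eq:treeL}),
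\[
V(\Phi_i)\ge\lambda V(\Phi_i')-L\lambda^k(1-\lambda)\ge2\lambda(\lambda-\lambda^k)-(2\lambda-1)(\lambda-\lambda^k)=\lambda-\lambda^k.\qedhere
\]
\end{proof}

\section{Constructing the unsatisfiable formula}\label{sec:construct}

In this section and the next, $k$ is sufficiently large and all implied constants are absolute. Let $L$ be the least even integer with $L\ge(1+4.5/k^2)F_*(k)$, so that $L2^{-k}=(1+o(1))/(ek)$. We will build an unsatisfiable $(L+1)$-bounded $k$-CNF formula. This gives $f'(k)\le L$, and hence Theorem~\ref{thm:upper}. We allow repeated clauses, as they can be deleted at the end.

\subsection{Positions and moves}

\begin{definition}
A \emph{position} is a multiset $A$ of at most $L/2$ \emph{tokens}, each having a \emph{value} in $\{1,\dots,k\}$. It is \emph{realizable} if there is an unsatisfiable $(L+1)$-bounded formula which consists of two \emph{marked} clauses of width $j$ for each token of value $j$, and any number of unmarked clauses of width $k$. The \emph{mass} of $A$ is $w(A)=2\sum_{j\in A}2^{-j}$.
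\end{definition}

Our goal is to realize the empty position.

\begin{proposition}\label{prop:kraft}
Every position $A$ with $w(A)\ge1$ is realizable.
\end{proposition}
\begin{proof}
List the $2|A|$ required widths $j$ in increasing order, and add up the terms $2^{-j}$. Each partial sum is a multiple of the next term, so some partial sum equals $1$. By Kraft's theorem, the widths in that sum are the leaf depths of a full binary tree. Put distinct variables on its inner nodes. For each leaf, take the clause falsified by exactly those assignments which lead to it. Form the remaining marked clauses from new variables. This formula is unsatisfiable and has at most $L$ clauses.
\end{proof}

Let $d\in\{1,2\}$, and let $B$ be a position whose values exceed $d$. We obtain $B^{(d)}$ by \emph{padding} $B$ with tokens of value $k$ until it has $L/2$ tokens, and then subtracting $d$ from every value. There are two kinds of move from a position $A$.
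\begin{itemize}
\item A \emph{split} ($d=1$) is a partition $A=B_1\sqcup B_2$. Its \emph{successors} are $B_1^{(1)}$ and $B_2^{(1)}$.
\item A \emph{triangle} ($d=2$) is a partition $A=\{3\}\sqcup B_1\sqcup B_2\sqcup B_3$. It \emph{consumes} one token of value $3$, and its successors are $B_1^{(2)},B_2^{(2)},B_3^{(2)}$.
\end{itemize}

\begin{proposition}\label{prop:move}
If all successors of some move from $A$ are realizable, then so is $A$.
\end{proposition}
\begin{proof}
Realize the successors by formulas $\Psi_i$ on disjoint sets of variables, and let $x,y,z$ be new variables. For a split, put $D_1=x$ and $D_2=\neg x$. For a triangle, let $D_1,D_2,D_3$ be the short clauses of (\ref{eq:triangle}). Append $D_i$ to each of the $L$ marked clauses of $\Psi_i$, and take the conjunction of the resulting formulas. For a triangle, also include the two long clauses of (\ref{eq:triangle}), as the marked clauses of the consumed token.

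The clauses of the padding tokens now have width $k$, and we unmark them. The remaining marked clauses have the widths required by $A$. Each new literal lies in one $D_i$ and at most one long clause, so it occurs at most $L+1$ times. Finally, any assignment falsifies a long clause or some $D_i$. In the latter case it falsifies a clause coming from $\Psi_i$.
\end{proof}

\subsection{The potential}

For $\lambda$ in the interval $I=[\frac12,\frac12+\frac2k]$, define
$$
W_\lambda(A)=2\sum_{j\in A}(\lambda^j-\lambda^k),\qquad \theta(\lambda)=\frac{4\lambda^3}{3\lambda-1}.
$$
We have $\theta(\frac12)=1$, and $\theta(\lambda)=1+O(1/k)$ on $I$. Padding does not change $W_\lambda$, and so
\begin{equation}\label{eq:shift}
\lambda^dW_\lambda(B^{(d)})=W_\lambda(B)+L\lambda^k(1-\lambda^d).
\end{equation}
The function $\theta$ is chosen so that splits and triangles gain potential under the same condition.

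\begin{proposition}\label{prop:gain}
Suppose $\lambda\in I$ and $W_\lambda(A)=\theta(\lambda)$. For any move from $A$, the average of $W_\lambda$ over the successors is at least $\theta(\lambda)+\Omega(k^{-3})$.
\end{proposition}
\begin{proof}
Write $\theta=\theta(\lambda)$ and $u=2\lambda-1\in[0,4/k]$, and put
$$
g=2L\lambda^k(1-\lambda)=\Theta(1/k),\qquad \gamma=g-u\theta.
$$
By (\ref{eq:shift}), the average for a split is $(\theta+g)/(2\lambda)=\theta+\gamma/(2\lambda)$. For a triangle it is
$$
\frac{\theta-2\lambda^3+2\lambda^k+\frac32(1+\lambda)g}{3\lambda^2}\ \ge\ \theta+\frac{(1+\lambda)\gamma}{2\lambda^2},
$$
where we used $2\lambda^3=\frac12(3\lambda-1)\theta$ and the identity $1-\frac12(3\lambda-1)+\frac32(1+\lambda)(2\lambda-1)=3\lambda^2$. It remains to show that $\gamma=\Omega(k^{-3})$.

Let $\phi(u)=2^ku(1+u)^{1-k}$. This function increases up to $u=1/(k-2)$, where it equals $F_*(k)$, and then decreases. Since $\theta=(1+u)^3/(1+3u)$ and $g=L2^{-k}(1+u)^k(1-u)$, we have
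$$
\frac{u\theta}{g}=\frac{\phi(u)}{L}\Big(1+\frac{4u^2}{(1-u)(1+3u)}\Big)\le\frac{\phi(u)}{L}(1+4u^2).
$$
For $u\le1.05/k$, this is at most $(1+4.41/k^2)/(1+4.5/k^2)=1-\Omega(k^{-2})$. For larger $u$ we have $\phi(u)\le\phi(1.05/k)$, so it is at most $1.05e^{-0.05}+o(1)=1-\Omega(1)$. In both cases $\gamma=\Omega(g/k^2)=\Omega(k^{-3})$.
\end{proof}

\section{Choosing the moves}\label{sec:strategy}

To use Proposition~\ref{prop:gain}, we must divide the potential almost equally among the successors. Tokens of small value make this difficult, since one of them can carry a constant fraction of the total. We will spread such tokens out evenly, and correct the imbalance with the other tokens.

Let $J=\lceil4\log_2k\rceil$. A token is \emph{heavy} if its value is at most $J$, and \emph{light} otherwise. Let $h(A)$ be the mass of the heavy tokens of $A$, and let $N_j(A)$ be the number of tokens of value at most $j$.

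\begin{definition}
A position $A$ is \emph{regular} if its values are all at least $3$, and $N_j(A)\le\lceil2^j/\sqrt k\rceil$ for every $j\le J$. The \emph{level} of $A$ is the least $\lambda\in I$ with $W_\lambda(A)\ge\theta(\lambda)$, if there is one.
\end{definition}

We specify a move by $d$ and by positive \emph{shares} $\sigma_1,\dots,\sigma_{d+1}$ with sum $1$. The heavy tokens, apart from a consumed one, are sorted by value and dealt cyclically to the parts $B_i$. For each $j>J$, if there are $a$ tokens of value $j$, then $B_i$ receives $\lfloor\sigma_ia\rfloor$ or $\lceil\sigma_ia\rceil$ of them.

Our strategy starts from the empty position with an \emph{opening} of $K=\lfloor k/2\rfloor$ rounds of splits, with equal shares. At each position $A$ reached from then on, it acts as follows.
\begin{enumerate}
\item If $w(A)\ge1$, stop.
\item Otherwise, use a triangle if $A$ has a token of value $3$, and a split if it does not.
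\item Let $\lambda$ be the level of $A$. Choose the shares so that, before rounding, all parts have the same potential $W_\lambda$.
\end{enumerate}
A \emph{play} is a sequence $A_0=\emptyset,A_1,A_2,\dots$ in which each position is a successor of the previous one under this strategy. We must show that the strategy is well-defined and that every play stops.

\begin{proposition}\label{prop:opening}
The positions $A_0,\dots,A_K$ have no heavy tokens and have mass less than $1$. The position $A_K$ has a level.
\end{proposition}
\begin{proof}
All values in the opening are at least $k/2$. By (\ref{eq:shift}), each move increases $W_{1/2}$ by $L2^{-k}+O(2^{-k/2})$, the error being due to rounding. Also $0\le w-W_{1/2}\le L2^{-k}$. Hence $w(A_t)=t/(ek)+o(1)$ for $t\le K$. For $\lambda=\frac12+\frac2k$ we get
\[
W_\lambda(A_K)\ge(1+4/k)^{k/2}w(A_K)-L\lambda^k=e/2+o(1)>\theta(\lambda).\qedhere
\]
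\end{proof}

\begin{proposition}\label{prop:step}
Suppose $A$ is regular, has a level, and has $w(A)<1$. Then $h(A)\le\frac14+o(1)$, and the move from $A$ is well-defined. Each successor $A'$, with share $\sigma$, has the following properties.
\begin{enumerate}
\item[(a)] Its values are at least $3$. After a triangle, they exceed $\frac12\log_2k-2$.
\item[(b)] We have $\sigma\le0.7$. The number $\alpha=2^d\sigma$ satisfies
$$
\alpha\ge0.7\qquad\text{and}\qquad\alpha\ge(1-O(1/k))\,\frac{1-h(A')}{1-h(A)}.
$$
\item[(c)] It has a level, which is strictly smaller than the level of $A$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $j_1\le j_2\le\cdots$ be the values of the heavy tokens; there are at most $2^J$ of them. Regularity gives $i\le N_{j_i}(A)<2^{j_i}/\sqrt k+1$, so
$$
2^{j_i}>(i-1)\sqrt k.
$$
Thus all tokens, except possibly the first heavy one, have value above $\frac12\log_2k$. A triangle consumes that first token, and before a split all values are at least $4$. This proves (a).

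The same inequality shows that the heavy tokens after the first have total mass $O(\log k/\sqrt k)$. Let $H_i$ be the set of heavy tokens dealt to $B_i$. The first token has mass at most $\frac14$, and at most $\frac18$ in a split. Hence
\begin{equation}\label{eq:quarter}
h(A)\le\tfrac14+o(1),\qquad 2^dw(H_i)\le\tfrac14+o(1).
\end{equation}

Let $\lambda$ be the level of $A$. Since $W_{1/2}(A)\le w(A)<1=\theta(\frac12)$, we have $\lambda>\frac12$ and $W_\lambda(A)=\theta(\lambda)$. For $j\le J$ we have $\lambda^j=2^{-j}(1+O(j/k))$. It follows that $W_\lambda(H)=w(H)+O(1/k)$ for every set $H$ of heavy tokens of $A$. Indeed, the first token contributes $O(1/k)$ to the error, the others contribute $O(J\log k/k^{3/2})$, and the terms $\lambda^k$ are exponentially small. In particular, the light tokens have total potential $\Lambda=1-h(A)+O(1/k)$.

Each part should receive potential $\tau$, where $\tau=\theta(\lambda)/2$ for a split and $\tau=(\theta(\lambda)-2\lambda^3+2\lambda^k)/3$ for a triangle. In both cases $\tau=2^{-d}+O(1/k)$. The required shares are $\sigma_i=(\tau-W_\lambda(H_i))/\Lambda$. They sum to $1$, and
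$$
2^d\sigma_i=(1+O(1/k))\,\frac{1-2^dw(H_i)}{1-h(A)}.
$$
By (\ref{eq:quarter}), this lies between $\frac34-o(1)$ and $\frac43+o(1)$. So the shares are positive. Since $2^dw(H_i)\le h(B_i^{(d)})$, we also obtain (b).

Rounding changes $W_\lambda(B_i)$ by at most $2\sum_{j>J}\lambda^j=O(k^{-4})$. By (\ref{eq:shift}), the potential of each successor is then within $O(k^{-4})$ of the average. Proposition~\ref{prop:gain} gives $W_\lambda(A')>\theta(\lambda)$. As $\lambda>\frac12$, continuity gives (c).
\end{proof}

It remains to preserve regularity. The danger is that unequal shares might concentrate too much mass on a single value. We show that the total mass would reach $1$ first.

\begin{proposition}\label{prop:regular}
Let $A_0,\dots,A_T$ be an initial segment of a play, in which every position has mass less than $1$. If $A_0,\dots,A_{T-1}$ are regular, then so is $A_T$.
\end{proposition}
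\begin{proof}
We may assume $T>K$. Let $d_t,\sigma_t,\alpha_t$ be the parameters of the move from $A_{t-1}$ to $A_t$, and put $\Pi(s,t)=\alpha_{s+1}\cdots\alpha_t$. The bounds of Proposition~\ref{prop:step}(b) also hold in the opening, where $\alpha_t=1$ and $h=0$. None of the constants below depends on $T$.

\medskip\noindent\emph{Step 1: $\Pi(s,t)=\Omega(1)$ whenever $0\le s\le t\le T$ and $t-s\le k$.}
For $t>s$, bound the last factor by $0.7$ and telescope the others using Proposition~\ref{prop:step}(b). This gives
$$
\Pi(s,t)\ge0.7\,(1-O(1/k))^k\,(1-h(A_{t-1}))=\Omega(1).
$$

\medskip\noindent\emph{Step 2: tracking the light tokens.}
Let \emph{generation $s$} consist of the padding tokens added in forming $A_s$. The part being padded has at most $0.7(L/2)+k+2^J$ tokens. So this generation starts with between $L/10$ and $L/2$ tokens, and its mass in $A_s$ is $\mu_s=\Theta(1/k)$.

In $A_t$, generation $s$ has value $j=k-(d_s+\dots+d_t)$. Thus distinct generations have distinct values. While a generation is light, a move multiplies its size by a share, which is at most $0.7$, and introduces an error of at most one token. The accumulated error is at most $\sum_{i\ge0}0.7^i<4$ tokens. Hence, if $t=s$ or if generation $s$ is light in $A_{t-1}$, its mass in $A_t$ is
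\begin{equation}\label{eq:gen}
\mu_s\Pi(s,t)+O(2^{-j}).
\end{equation}

\medskip\noindent\emph{Step 3: $\Pi(s,t)=O(1)$ in the range of Step 1.}
Let $n=\lfloor k/5\rfloor$. By cutting the interval into at most six pieces, we may assume $t-s\le n$. If $s\le n$, then $t\le K$ and $\Pi(s,t)=1$. Otherwise, consider the $n$ generations $r$ with $s-n<r\le s$. In $A_t$ they have value at least $k-4n\ge k/5$, so they are light. By (\ref{eq:gen}) and Step 1,
$$
1>w(A_t)\ge\sum_r\mu_r\Pi(r,s)\Pi(s,t)-o(1)\ge\Omega(1)\cdot\Pi(s,t)-o(1).
$$

\medskip\noindent\emph{Step 4: $N_J(A_t)=O(2^J/k)$ for all $t\le T$.}
At most two generations become heavy in any one move. Each was created at most $k$ moves earlier, so by (\ref{eq:gen}) and Step 3 it has $O(2^J/k)$ tokens. The tokens which were already heavy are dealt cyclically to at least two parts. Therefore $N_J(A_t)\le\frac12N_J(A_{t-1})+O(2^J/k)$, which gives the claim.

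\medskip\noindent\emph{Step 5: the smaller values.}
Cyclic dealing ensures that
$$
N_i(A_t)\le\Big\lceil\frac{N_{i+d_t}(A_{t-1})}{d_t+1}\Big\rceil\qquad\text{whenever }i+d_t\le J.
$$
Fix $j\le J$, and take the least $s$ for which $D=d_{s+1}+\dots+d_T\le J-j$. As $T>K>J$, we have $D\ge J-j-1$. Suppose that $\rho$ of these last $T-s$ moves are triangles. Iterating the inequality, and using $\lceil\lceil x\rceil/b\rceil=\lceil x/b\rceil$ for positive integers $b$, gives
$$
N_j(A_T)\le\big\lceil(4/3)^\rho\,2^{-D}N_J(A_s)\big\rceil.
$$
By Proposition~\ref{prop:step}(a), consecutive triangles are separated by at least $\frac12\log_2k-5$ splits. Since $T-s\le J$, we have $\rho=O(1)$. Step 4 now yields
$$
N_j(A_T)\le\lceil O(2^j/k)\rceil\le\lceil2^j/\sqrt k\rceil.
$$
Finally, the values of $A_T$ are at least $3$ by Proposition~\ref{prop:step}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
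Apply Propositions~\ref{prop:opening}, \ref{prop:step} and~\ref{prop:regular} inductively along a play. Each position $A_t$ with $t\ge K$ either has mass at least $1$, or is regular and has a level. So the strategy is well-defined.

After the opening the level strictly decreases, and there are only finitely many positions. Thus the tree of all plays is finite. Its final positions are realizable by Proposition~\ref{prop:kraft}, and so the empty position is realizable by Proposition~\ref{prop:move}. Therefore $f'(k)\le L\le(1+5/k^2)F_*(k)$.
\end{proof}

\section{Showing that the construction is nearly optimal}

We now prove Theorem~\ref{thm:lower}. As in the usual proof of the Local Lemma, we use induction on sets of clauses. The difference is that, once a variable occurs with only one sign, we allow its distribution to change. One of the changes biases the variable against the sign with which it occurs, an idea also used in \cite{gst}.

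Fix an $L$-bounded $k$-CNF formula $\Phi$ and a number $\lambda\in[\frac12,1)$ with
\begin{equation}\label{eq:crit}
L\le(2\lambda-1)(2\lambda^{1-k}-1).
\end{equation}
We attach random values $z_\ell\in[0,1]$ to the literals. The value $z_\ell=1$ means that $\ell$ is false.

\begin{definition}
A \emph{model} $M$ consists of a set $S$ of clauses of $\Phi$ and random values for the literals, independent across variables. Each variable $x$ is of one of two types.
\begin{itemize}
\item It is \emph{fair} if $(z_x,z_{\neg x})$ is uniform on $\{(0,1),(1,0)\}$.
\item It is \emph{one-sided} if one of its literals is \emph{retired}, meaning that it has no value and occurs in no clause of $S$, and the other has a value in $[0,1]$ with mean at most $\lambda$.
\end{itemize}
We write $z_D=\prod_{\ell\in D}z_\ell$, $P_M=\prod_{C\in S}(1-z_C)$ and $Z(M)=\bE[P_M]$.
\end{definition}

We will use Chebyshev's association inequality: if $\varphi$ is non-increasing, then $\bE[X\varphi(X)]\le\bE[X]\,\bE[\varphi(X)]$.

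\begin{proposition}\label{prop:model}
For every model $M$, and every set $D$ of non-retired literals on distinct variables,
$$
\bE[z_DP_M]\le\lambda^{|D|}Z(M).
$$
\end{proposition}
\begin{proof}
Assume this holds for models with fewer than $n$ clauses. For a literal $\ell$ of a fair variable, form $M^\ell$ from $M$ by deleting the clauses containing $\neg\ell$, retiring $\neg\ell$, and letting $z_\ell$ be Bernoulli with mean $\lambda$. We first show that, if $M$ has at most $n$ clauses, then
\begin{equation}\label{eq:convert}
Z(M^\ell)\le2\lambda Z(M).
\end{equation}

Let $P_0$ be the product of $1-z_C$ over the clauses of $M$ containing neither $\ell$ nor $\neg\ell$. Let $C_1,\dots,C_r$ be the clauses of $M$ containing $\neg\ell$, where $r\le L$, and put $b_i=z_{C_i\setminus\{\neg\ell\}}$. Define
$$
R(s)=\bE\Big[P_0\prod_{i=1}^r(1-sb_i)\Big],\qquad Y=\bE\Big[P_0\prod_{C\in S:\,\ell\in C}(1-z_{C\setminus\{\ell\}})\Big].
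$$
Then $Z(M)=\frac12(Y+R(1))$ and $Z(M^\ell)=\lambda Y+(1-\lambda)R(0)$. The terms in $Y$ cancel, and (\ref{eq:convert}) is equivalent to
\begin{equation}\label{eq:R}
R(0)-R(1)\le(2\lambda-1)(R(0)+R(1)).
\end{equation}

Let $U$ be uniform on $[0,1]$ and independent of all other values. Integrating $-R'$ gives
$$
R(0)-R(1)=\sum_{i=1}^rT_i,\qquad\text{where }T_i=\bE\Big[b_iP_0\prod_{j\ne i}(1-Ub_j)\Big].
$$
Form $M_i$ from $M$ by deleting $C_i$ and the clauses containing $\ell$, retiring $\ell$, and setting $z_{\neg\ell}=U$. This is a model with fewer than $n$ clauses. Hence $T_i\le\beta Z(M_i)$, where $\beta=\lambda^{k-1}$. On the other hand,
$$
Z(M_i)=\int_0^1R(s)\,ds+\bE\Big[Ub_iP_0\prod_{j\ne i}(1-Ub_j)\Big]\le\frac{R(0)+R(1)}2+\frac{T_i}2.
$$
Here we used the convexity of $R$ on $[0,1]$ for the first term, and the association inequality in $U$ for the second. It follows that $T_i\le\frac{\beta}{2-\beta}(R(0)+R(1))$. By (\ref{eq:crit}) we have $L\beta/(2-\beta)\le2\lambda-1$, so summing over $i$ proves (\ref{eq:R}).

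Now let $M$ have $n$ clauses, and suppose that $q$ literals of $D$ belong to fair variables. Apply the operation $M\mapsto M^\ell$ for each of them in turn, obtaining a model $M'$ with $Z(M')\le(2\lambda)^qZ(M)$. The product $z_D$ vanishes unless these $q$ literals all have value $1$. That event has probability $2^{-q}$ in $M$ and $\lambda^q$ in $M'$. When it holds, each deleted clause contributes the factor $1$ to $P_M$. Hence
$$
\bE[z_DP_M]=(2\lambda)^{-q}\,\bE[z_DP_{M'}].
$$
In $M'$ all variables of $D$ are one-sided, so $P_{M'}$ is non-increasing in each of the independent values $z_\ell$ with $\ell\in D$. Applying the association inequality to each in turn gives $\bE[z_DP_{M'}]\le\lambda^{|D|}Z(M')$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let all variables be fair, and add the clauses of $\Phi$ one at a time. By Proposition~\ref{prop:model}, each new clause multiplies $Z$ by at least $1-\lambda^k>0$. So (\ref{eq:crit}) implies that $\Phi$ is satisfiable. For $\lambda=\frac{k-1}{2(k-2)}$, the right side of (\ref{eq:crit}) equals $F_*(k)-\frac1{k-2}$.
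\end{proof}

\section{Computing the Shearer threshold}

The example in \cite{harris2} is a tree-like arrangement of complete bipartite graphs. We show that the recursion computed there holds as an inequality for every $L$-bounded formula.

\begin{proof}[Proof of Theorem~\ref{thm:shearer}]
Let $L=\tFS(k)-1$ and $p=2^{-k}$. Let $t$ attain the maximum in (\ref{eq:sh}), and put $a=1-pt^{1-k}\in(0,1)$. Then $a^{-L}\le2-t$. Define $\psi(i,j)=a^i+a^j-1$. For $0\le i,j\le L$,
\begin{equation}\label{eq:psi}
\frac{\psi(i,j)}{a^j}=1-a^{-j}(1-a^i)\ge2-a^{-L}\ge t>0.
\end{equation}

Let $S$ be a set of clauses of an $L$-bounded $k$-CNF formula, and let $\ell\in C\in S$. Suppose that $i$ clauses of $S$ contain $\ell$ and $j$ contain $\neg\ell$. We show by induction on $|S|$ that
\begin{equation}\label{eq:ratio}
Q(S)\ge\frac{\psi(i,j)}{\psi(i-1,j)}\,Q(S-C)>0.
\end{equation}
As $Q(\emptyset)=1$, this gives (\ref{eq:Q}).

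Consider a set of fewer than $|S|$ clauses, in which some literal occurs $i'$ times and its negation $j'$ times. By telescoping (\ref{eq:ratio}), deleting all clauses with that literal multiplies $Q$ by at most $a^{j'}/\psi(i',j')$. By (\ref{eq:psi}), this factor is at most $1/t$.

Now delete the set $N(C)$ of neighbors of $C$ from $S-C$ in $k$ stages, one for each literal of $C$. Begin with the clauses containing $\neg\ell$. This first stage multiplies $Q$ by at most $a^{i-1}/\psi(i-1,j)$, and each later stage by at most $1/t$. Since $Q(S)=Q(S-C)-p\,Q(S-C-N(C))$, we get
\[
\frac{Q(S)}{Q(S-C)}\ge1-\frac{pt^{1-k}a^{i-1}}{\psi(i-1,j)}=1-\frac{(1-a)a^{i-1}}{\psi(i-1,j)}=\frac{\psi(i,j)}{\psi(i-1,j)}.\qedhere
\]
\end{proof}

The following table compares the bounds for some small $k$. The columns $\tFS$ and $\FMT$ are taken from \cite{harris2}.

\begin{center}
\setlength\extrarowheight{3pt}
\begin{tabular}{|c||c|c|c|}
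\hline
$k$ & $\tFS$ & $\FMT$ & Theorem~\ref{thm:lower}\\
\hline
9 & 21 & 22 & 24\\
10 & 38 & 39 & 44\\
11 & 69 & 71 & 79\\
12 & 126 & 131 & 143\\
15 & 806 & 831 & 893\\
20 & 19311 & 19784 & 20853\\
\hline
\end{tabular}
\end{center}

For large $k$, Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:shearer}, together with (\ref{eq:sh}) and (\ref{eq:mt}), give
$$
\frac{\FMT(k)-\FS(k)}{f'(k)-\FS(k)}=\frac13+O(1/k).
$$
Thus, on these instances, Harris's criterion obtains asymptotically one third of the largest possible improvement over Shearer's.

\end{document}
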